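# On a Short Proof That Markov Decision Problems Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision problems (MDPs) can be solved exactly in polynomial time, even when the discount rate is part of the input. The usual proof passes the problem to a polynomial-time algorithm for linear programming. In this paper, we give a short direct proof. We analyze a variant of policy iteration that keeps a weight on each action and multiplies the weight of one improving action by a fixed factor. The argument needs no ellipsoids, projections, Newton steps, or rounding of iterates.

## 1 INTRODUCTION

In a *Markov decision problem* (MDP), a controller repeatedly chooses an action, pays a cost, and moves to a random next state. An *optimal policy* is a rule for choosing actions that minimizes the expected discounted cost from every state. The central result in the study by Littman, Dean, and Kaelbling (1995) is that such a policy can be found in time polynomial in the number of states, the number of actions, and the bit length of the data.

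Their proof writes the MDP as a linear program (LP) and invokes Khachiyan (1979) or Karmarkar (1984), so its difficulty lies in the LP algorithm. They knew of no other proof, and they asked for analyses that use the structure of MDPs.

This paper proves the same theorem from one structural fact: *multiplying the odds of a single action by $1+\eta$ changes the discounted frequency of every action by a factor of at most $1+\eta$, whatever the discount rate.* This lets us replace the steps of an LP algorithm with the multiplication of one weight. We start with notation.

## 2 MARKOV DECISION PROBLEMS

There are $N$ states. State $i$ has its own nonempty set $A_i$ of at most $M$ actions, and $m\le NM$ is the total number of actions. Action $a$ has cost $c_a$ and leads to state $j$ with probability $p_{aj}$. The discount rate satisfies $0<\gamma<1$. Each of $c_a$, $p_{aj}$, and $\gamma$ is a ratio of integers of at most $B$ bits. We write $H=N/(1-\gamma)$, so that $H\le N2^B$.

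A *policy* $\pi$ gives a probability distribution $(\pi_a)_{a\in A_i}$ at each state $i$. Let $P_\pi$ be its transition matrix and $c_\pi$ its vector of expected one-step costs. The matrix $I-\gamma P_\pi$ has the nonnegative inverse $\sum_{t\ge0}\gamma^tP_\pi^t$. The *total-cost function* of $\pi$ and its sum over the states are

$$E_\pi=(I-\gamma P_\pi)^{-1}c_\pi,\qquad J(\pi)=\sum_iE_\pi(i).$$

Let $y^\top=\mathbf 1^\top(I-\gamma P_\pi)^{-1}$. The *flow* of $\pi$ through $a\in A_i$ is $x_a=y_i\pi_a$. It is the expected discounted number of uses of $a$, summed over all starting states. The definitions give $J(\pi)=\sum_ax_ac_a$ and

$$y_j=\sum_{a\in A_j}x_a=1+\gamma\sum_ax_ap_{aj}.\tag{1}$$

Thus $y_j\ge1$, and summing over $j$ gives $\sum_ax_a=H$ for every policy.

The *slack* of $a\in A_i$ with respect to a vector $v\in\mathbb R^N$ is

$$s_a(v)=c_a+\gamma\sum_jp_{aj}v_j-v_i.$$

Multiplying by $x_a$, summing, and using Equation 1 gives the familiar duality identity: for every policy $\pi$ and every $v$,

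$$\sum_ax_as_a(v)=J(\pi)-\sum_iv_i.\tag{2}$$

Beyond elementary linear algebra, we use two published results.

- There is a deterministic policy $\pi^*$ whose total-cost function $E^*$ is, at every state, at most that of any other policy. It satisfies $\min_{a\in A_i}s_a(E^*)=0$ for all $i$ (Bellman, 1957; Puterman, 1994, Chapter 6).
- A nonsingular system of rational linear equations can be solved exactly in time polynomial in its encoding length (Edmonds, 1967).

We fix $\pi^*$, call its flow $x^*$, and put $J^*=J(\pi^*)$. Every policy has $J(\pi)\ge J^*$, with equality exactly when it is optimal.

## 3 GENERAL COMPLEXITY RESULTS

The result to be proved is the following.

**Theorem.** *An optimal deterministic policy and the optimal total-cost function of a discounted MDP can be computed exactly in a number of bit operations polynomial in $N$, $M$, and $B$. The discount rate is part of the input.*

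The classical MDP algorithms do not give this theorem. Value iteration can need more than $1/(1-\gamma)$ iterations (Littman et al., 1995). Policy iteration can need exponentially many, whether it switches one state at a time (Melekopoglou and Condon, 1994) or all states at once (Fearnley, 2010; Hollanders et al., 2012).

The earlier proofs known to us apply an ellipsoid, interior-point, or rescaling method to the LP. The most elementary account we know of such a method is that of Mehlhorn and Saxena (2015). It solves a Newton system, shows that the new iterate is positive and close to the central path, builds an auxiliary problem to get started, and rounds to an exact solution.

Ye (2005) designed an interior-point method for MDPs whose number of arithmetic operations is polynomial in $N$, $M$, and $\log(1/(1-\gamma))$. Graur, Sidford, and Tu (2026) reduce exact solution to approximate solution, and call a general LP solver to obtain this logarithmic dependence. Recent preprints on general LPs announce a strongly polynomial algorithm (arXiv:2612.15390, building on work of OpenAI) and a fast method based on coordinate mirror descent (arXiv:2612.24403). We rely on none of these results.

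## 4 ALGORITHMS AND ANALYSIS

Sections 4.1 and 4.2 prove the theorem. Section 4.3 recovers the fixed-discount bounds for the classical algorithms.

### 4.1 WEIGHTED POLICY ITERATION

The algorithm keeps a positive weight $w_a$ on each action. In each state, its current policy $\pi$ chooses actions with probability proportional to their weights. As in the method of Howard (1960), it evaluates the policy and then looks for an action of negative slack. The evaluation includes a bonus for rarely used actions, scaled by a parameter $\mu$.

Let $D$ be the product of the denominators of all the numbers $c_a$ and $\gamma p_{aj}$, and set

$$\eta=\frac1{2m},\qquad \delta=(2D)^{-(N+1)}.$$

The algorithm is as follows.

1. Set every $w_a$ to $1$, and set $\mu=2^{B+1}H$.

2. Loop

   (a) Compute the flow $x$ of $\pi$. Compute the total-cost function $v$ that $\pi$ would have if each cost $c_a$ were replaced by $c_a-\mu/x_a$.

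   (b) If some action has $s_a(v)<0$, choose any such $a$ and multiply $w_a$ by $1+\eta$. We call this a *boost*.

   (c) Otherwise, if $Mm\mu\ge\delta$, halve $\mu$.

   (d) Otherwise, leave the loop.

3. Return the deterministic policy that takes an action of largest weight in each state, together with its total-cost function.

Slacks always refer to the original costs. The equations defining $v$ in Step 2a say that $\sum_{a\in A_i}\pi_a\bigl(s_a(v)-\mu/x_a\bigr)=0$. Multiplying by $y_i$ gives

$$\sum_{a\in A_i}\bigl(x_as_a(v)-\mu\bigr)=0\qquad\text{for every state }i.\tag{3}$$

### 4.2 CORRECTNESS AND RUNNING TIME

The analysis has five parts.

**1. Show that, when no slack is negative, $J(\pi)-J^*\le m\mu$.**

Equations 2 and 3 give $J(\pi)-\sum_iv_i=m\mu$. Subtracting Equation 2 for $\pi^*$ gives

$$J(\pi)-J^*=m\mu-\sum_ax_a^*s_a(v)\le m\mu.\tag{4}$$

**2. Show that a boost changes every flow by a factor of at most $1+\eta$.**

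Suppose that $a\in A_i$ is boosted. Use primes for quantities after the boost, and let $z_b=x'_b/x_b$ for each action $b$. All flows are positive because all weights are.

Since $s_a(v)<0$, Equation 3 shows that $A_i$ contains another action. So $z$ takes exactly two values on $A_i$: a common value $\lambda$ on the other actions, and $(1+\eta)\lambda$ on $a$. On every other set $A_j$, it has the constant value $y'_j/y_j$.

Both flows sum to $H$ and $z$ is not constant, so $\min z<1<\max z$. By Equation 1,

$$\frac{y'_j}{y_j}=\frac{1+\gamma\sum_bx_bp_{bj}\,z_b}{1+\gamma\sum_bx_bp_{bj}}.$$

This is a weighted average of $1$ and the $z_b$, with positive weight on $1$. It therefore lies strictly between $\min z$ and $\max z$. Hence both extremes are attained on $A_i$, and they are $\lambda$ and $(1+\eta)\lambda$. Since $\lambda<1<(1+\eta)\lambda$, we get

$$\frac1{1+\eta}<\lambda\le z_b<1+\eta\qquad\text{for all }b.\tag{5}$$

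**3. Show that each boost lowers a potential by at least $1/(4m+2)$.**

Define

$$\Phi=\frac{J(\pi)-J^*}{\mu}+\sum_b\ln\frac H{x_b},$$

which is nonnegative. With $v$ as computed just before the boost, put $g_b=1-x_bs_b(v)/\mu$. Then $g_a>1$, and $g$ sums to zero on each $A_j$ by Equation 3.

Applying Equation 2 to $\pi$ and $\pi'$ with this same $v$ gives $(J(\pi)-J(\pi'))/\mu=\sum_b(z_b-1)(g_b-1)$. Therefore

$$\Phi-\Phi'=\sum_b(z_b-1)g_b-\sum_b(z_b-1-\ln z_b).$$

Apart from the excess $\eta\lambda$ at $a$, the vector $z$ is constant on each $A_j$. So the first sum equals $\eta\lambda g_a$, which exceeds $\eta/(1+\eta)$. For the second sum, the inequality $\ln z\ge1-1/z$ and Equation 5 give

$$z_b-1-\ln z_b\le z_b+\frac1{z_b}-2\le\frac{\eta^2}{1+\eta}.$$

Hence

$$\Phi-\Phi'\ge\frac{\eta-m\eta^2}{1+\eta}=\frac1{4m+2}.$$

**4. Count the iterations and the bits.**

At the start, $J(\pi)-J^*\le m\mu$, because every policy has $|J|\le2^BH$. Also, every $x_b\ge1/M$. So initially $\Phi\le m+m\ln(MH)$. A halving raises $\Phi$ by $(J(\pi)-J^*)/\mu$, which is at most $m$ by Equation 4. Since $\Phi\ge0$, a run with at most $K$ halvings makes at most

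$$(4m+2)\,m\,\bigl(K+1+\ln(MH)\bigr)\tag{6}$$

boosts. As $\log_2D\le2m(N+1)B$, the test in Step 2c allows only $K=O(mN^2B)$ halvings. The loop thus ends after polynomially many iterations.

Only $\mu$ and the weights pass from one iteration to the next. They have the forms $2^{B+1-k}H$ and $(1+\eta)^n$ with $k$ and $n$ polynomially bounded, so they have polynomial length. Each iteration computes $x$ and $v$ afresh from them by solving two linear systems, and so takes polynomial time in exact arithmetic.

**5. Show that the returned policy is optimal.**

Let $\Delta_a=s_a(E^*)\ge0$. The vector $E^*$ solves the integer system $D(I-\gamma P_{\pi^*})E^*=Dc_{\pi^*}$. The rows of this matrix have absolute sums at most $2D$, so its determinant has absolute value $q\le(2D)^N$. By Cramer's rule $qE^*$ is integral, and hence so is $Dq\Delta_a$. Thus

$$\Delta_a=0\quad\text{or}\quad\Delta_a\ge\delta.\tag{7}$$

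When the loop ends, Equation 2 with $v=E^*$ and Equation 4 give

$$\sum_ax_a\Delta_a=J(\pi)-J^*\le m\mu<\delta/M.$$

An action of largest weight in its state has $x_a\ge1/M$. It therefore has $\Delta_a<\delta$, and so $\Delta_a=0$. By Equation 2 once more, the returned policy has $J=J^*$. This proves the theorem. ∎

### 4.3 VALUE ITERATION AND POLICY ITERATION

Littman et al. also show, following Tseng (1990) and Puterman (1994), that the two classical algorithms need a number of iterations polynomial in $N$, $M$, $B$, and $1/(1-\gamma)$. Equation 7 gives this quickly. The argument is the standard one, and we include it only for completeness.

Let $(Tv)_i=v_i+\min_{a\in A_i}s_a(v)$, and call a minimizing action *greedy* for $v$. The map $T$ fixes $E^*$ and contracts the maximum norm by $\gamma$.

Value iteration sets $v^{n+1}=Tv^n$, starting from $\|v^0\|\le2^B/(1-\gamma)$. Policy iteration moves from $\pi$ to a policy $\pi'$ that is greedy for $v^n=E_\pi$. Since $TE_\pi\le E_\pi$,

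$$E^*\le E_{\pi'}=E_\pi+\sum_{t\ge0}\gamma^tP_{\pi'}^t(TE_\pi-E_\pi)\le TE_\pi.$$

For both algorithms, then, $\|v^n-E^*\|\le\gamma^n2^{B+1}/(1-\gamma)$. Comparing a greedy action $a$ with the action of $\pi^*$ in the same state gives $\Delta_a\le2\|v^n-E^*\|$. By Equation 7, every greedy policy is optimal once

$$n>\frac1{1-\gamma}\ln\frac{2^{B+2}}{(1-\gamma)\delta}.$$

## 5 ALTERNATIVE METHODS OF ANALYSIS

Our proof is closest to the analysis of long-step barrier methods (Gonzaga, 1991). The potential $\Phi$ is the classical logarithmic barrier function (Fiacco and McCormick, 1968), and the accounting in Parts 1 and 4 comes from that literature. Part 5 is the usual separation argument. Part 2 is a one-row relative of the entrywise perturbation bounds for Markov chains of O'Cinneide (1993). Hazan et al. (2019) use the gradient of a function of the flow as a reward. Agarwal et al. (2021) put a logarithmic barrier on action probabilities and obtain bounds polynomial in $1/(1-\gamma)$.

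What we have not seen before is that one fixed multiplication of one policy weight can replace the Newton step. This is the source of the simplification. Even when specialized to MDPs, a Newton method must find its direction by a weighted projection and show that its step keeps the iterate positive. To bound bit operations, it must also round its iterates and show that the invariants survive. Here every choice of positive weights gives a positive feasible flow, any action of negative slack makes progress, and the numbers stay short without rounding.

The same argument yields Ye's (2005) stronger conclusion that the number of arithmetic operations need not depend on the costs or probabilities. We replace Part 5 by action elimination, an idea used by Ye and by Graur et al. (2026). The algorithm now works in rounds. The sets $A_i$ and the numbers $m$ and $\eta$ refer to the remaining actions, which will always include those of $\pi^*$.

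1. **Choose the scale.** Let $\pi^0$ be the uniform policy, with flow $x^0$ and total-cost function $u$. Put $\sigma=-\min_as_a(u)$. These slacks sum to zero in each state, so $\sigma\ge0$. If $\sigma=0$, they all vanish. By Equation 2, all remaining policies then have the same $J$ and are optimal, so we return any deterministic one. Otherwise,
   $$\sigma\le J(\pi^0)-J^*\le\sigma H.$$
   The upper bound follows from Equation 2 for $\pi^*$ with $v=u$. For the lower bound, apply Equation 2 to the policy that takes an action of slack $-\sigma$ in its state and is uniform elsewhere.

2. **Delete an action.** Run the loop from unit weights and $\mu=\sigma H/m$, with Steps 2c and 2d changed as follows. When no slack is negative, delete an action with $s_a(v)>m\mu$ and end the round; if there is none, halve $\mu$. Equation 4 gives $\sum_ax_a^*s_a(v)\le m\mu$, and $x_a^*\ge1$ on the actions of $\pi^*$. So none of those actions is deleted.

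3. **Count the iterations.** At a halving, all slacks lie in $[0,m\mu]$. Equation 2 for $\pi^*$ and for $\pi^0$ then gives
   $$\sigma\le J(\pi^0)-J^*\le J(\pi^0)-\sum_iv_i=\sum_ax_a^0s_a(v)\le Hm\mu.$$
   A round therefore has at most $1+2\log_2H$ halvings. It starts with $J(\pi^0)-J^*\le m\mu$, so Equation 6 applies.

There are at most $NM$ rounds, giving

$$O\!\left((NM)^3\log\frac{NM}{1-\gamma}\right)$$

iterations in all. Each uses $O(N^3+N^2M)$ arithmetic operations, and the numbers have polynomial length as in Part 4.

## 6 SUMMARY AND CONCLUSIONS

We have proved that discounted MDPs can be solved exactly in time polynomial in $N$, $M$, and $B$, without calling an LP algorithm. The method evaluates a policy, multiplies a weight, and occasionally halves a parameter. Its analysis rests on the duality identity, an averaging argument for flows, one inequality for the logarithm, and Cramer's rule. The running time is well above that of the best interior-point methods, and we make no claim about practical speed. The contribution is a proof short enough to check in full.
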